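# Sparse Geodesic Distances via Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the formula of Davenport and Baraniuk for the length of the shortest $K$-sparse path between two $K$-sparse signals with disjoint supports. The proof uses a single map from the sparse signals to $\mathbb{R}^K$, which attaches signs to the magnitudes of a signal and sorts them. The distance between the images of the two endpoints bounds the length of every sparse path from below, and an explicit path attains the bound. The same method gives the exact distance for overlapping supports whenever the two signals agree in sign on the overlap.

## 1. Introduction

A signal model suggests its own way of comparing signals: deform one into the other without leaving the model, and measure the shortest such deformation. The result is the *geodesic distance*. Any path gives an upper bound on this distance. Lower bounds are harder, since they must hold for all paths at once.

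When the model is a union of flat pieces, a natural strategy is to classify paths by the pieces they visit, straighten each class into a Euclidean space, and then optimize over the classes. This strategy has been used for spaces of phylogenetic trees (Owen 2011). It also underlies the main theorem on *sparse* geodesics (Davenport and Baraniuk 2009, Theorem 3). That theorem computes the distance between two $K$-sparse signals with disjoint supports by pairing the small entries of one with the large entries of the other.

The original proof, which is the only one we know of, has five stages. It analyzes the zeros of each coordinate of a geodesic, extracts a matching between the two supports from the times of these zeros, and straightens the geodesic into $\mathbb{R}^K$ using that matching. It then finds the shortest path compatible with a given matching, and finally minimizes over matchings.

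In this paper, we show that paths need not be classified at all. One map into $\mathbb{R}^K$, chosen independently of the path, gives the sharp lower bound. The proof therefore needs no zero-crossing times, no notion of compatibility, and no construction of a matching from a path. It also does not assume that a shortest path exists. Its only ingredients are that nonzero entries stay nonzero for a short time and that sorting does not increase distances. Below we prove the theorem in full, work through an example, and discuss overlapping supports.

## 2. Sparse Geodesics via Sorting

### 2.1 Sparse signals and path length

Fix $1\le K\le N$, and write $S_z$ for the support of $z\in\mathbb{R}^N$. For each set $T$ of exactly $K$ indices, let $V_T=\{z: S_z\subseteq T\}$. The set of $K$-sparse signals is the finite union $\Sigma_K=\bigcup_T V_T$. Sparsity in any other orthonormal basis reduces to this case by an isometry.

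A *path* in $\Sigma_K$ is a continuous map $\phi:[0,1]\to\Sigma_K$. Its length is

$$L(\phi)=\sup_{0=t_0<\cdots<t_M=1}\ \sum_{m=0}^{M-1}\|\phi(t_m)-\phi(t_{m+1})\|_2. \tag{1}$$

The distance $d_{\Sigma_K}(x,y)$ is the infimum of $L(\phi)$ over the paths in $\Sigma_K$ from $x$ to $y$. A path that attains it is a *geodesic*.

### 2.2 Two elementary facts

We first sample a path so that each step begins and ends in the same subspace. Chains of this kind are the usual way to measure distance in polyhedral complexes (Bridson and Haefliger 1999).

**Lemma 1.** *For every path $\phi$ in $\Sigma_K$ there are times $0=t_0<\cdots<t_M=1$ such that, for each $m<M$, the points $\phi(t_m)$ and $\phi(t_{m+1})$ lie in a common $V_T$.*

*Proof.* Suppose that $t_m<1$ has been chosen. By continuity, the nonzero entries of $\phi(t_m)$ are all still nonzero at some time $s>t_m$. Choose $T$ with $\phi(s)\in V_T$. Then $\phi(t_m)\in V_T$ as well. Let $t_{m+1}\ge s$ be the last time at which $\phi$ lies in the closed set $V_T$. The path never returns to $V_T$, so no $T$ is chosen twice, and we reach $1$ in finitely many steps. □

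Next, let $\operatorname{sort}(u)$ denote the nondecreasing rearrangement of $u\in\mathbb{R}^K$. The following is a form of the classical rearrangement inequality (Hardy, Littlewood, and Pólya 1952).

**Lemma 2.** *For all $u,v\in\mathbb{R}^K$, we have $\|\operatorname{sort}(u)-\operatorname{sort}(v)\|_2\le\|u-v\|_2$.*

*Proof.* By permuting both vectors in the same way, we may assume that $u$ is sorted. If $v_k>v_{k+1}$, then exchanging these two entries lowers $\|u-v\|_2^2$ by $2(u_{k+1}-u_k)(v_k-v_{k+1})\ge0$. Finitely many such exchanges sort $v$. □

### 2.3 The distance formula

We can now prove the theorem of Davenport and Baraniuk. Signals with fewer than $K$ nonzeros are allowed, in which case some of the magnitudes below are zero.

**Theorem 1.** *Let $x,y\in\Sigma_K$ have disjoint supports. Let $a_1\le\cdots\le a_K$ be the $K$ largest magnitudes of the entries of $x$, and let $b_1\ge\cdots\ge b_K$ be those of $y$. Then*

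$$d_{\Sigma_K}^2(x,y)=\sum_{k=1}^K(a_k+b_k)^2. \tag{2}$$

*The path (4) below is a geodesic, and no other matching of the $a_k$ with the $b_k$ gives a smaller sum.*

*Proof. Lower bound.* Put $\sigma_i=1$ for $i\in S_x$ and $\sigma_i=-1$ otherwise. Define $F:\Sigma_K\to\mathbb{R}^K$ by

$$F(z)=\operatorname{sort}\big((\sigma_i|z_i|)_{i\in T}\big)\qquad\text{for } z\in V_T. \tag{3}$$

The choice of $T$ does not matter, since the list being sorted always consists of the numbers $\sigma_i|z_i|$ with $i\in S_z$ and $K-|S_z|$ zeros. We have $F(x)=a$, and $F(y)=-b$ because the supports are disjoint. If $z$ and $w$ lie in a common $V_T$, then Lemma 2 gives

$$\|F(z)-F(w)\|_2^2\le\sum_{i\in T}\big(|z_i|-|w_i|\big)^2\le\|z-w\|_2^2 .$$

Now take any path $\phi$ in $\Sigma_K$ from $x$ to $y$. With the times from Lemma 1, the triangle inequality and (1) yield

$$\begin{aligned}
\|a+b\|_2=\|F(x)-F(y)\|_2&\le\sum_{m=0}^{M-1}\|F(\phi(t_m))-F(\phi(t_{m+1}))\|_2\\
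&\le\sum_{m=0}^{M-1}\|\phi(t_m)-\phi(t_{m+1})\|_2\le L(\phi).
\end{aligned}$$

*Upper bound.* We use the path found by Davenport and Baraniuk. Write $x=\sum_k a_kf_k$ and $y=\sum_k b_kg_k$, where each $f_k$ and $g_k$ is the signed standard basis vector of the corresponding entry. With $[r]_+=\max(r,0)$, set

$$\gamma(t)=\sum_{k=1}^K\Big(\big[(1-t)a_k-tb_k\big]_+\,f_k+\big[tb_k-(1-t)a_k\big]_+\,g_k\Big). \tag{4}$$

The $k$th summand travels from $a_kf_k$ to the origin and on to $b_kg_k$, at constant speed $a_k+b_k$. It is always $1$-sparse, so $\gamma$ is a piecewise linear path in $\Sigma_K$ from $x$ to $y$. Since the supports are disjoint, different summands move along different axes. Hence $\gamma$ has speed $\|a+b\|_2$ on every linear piece, and $L(\gamma)=\|a+b\|_2$. This proves (2).

The construction of $\gamma$ did not use the ordering of $a$ or $b$. The sum for any other matching is thus also the squared length of a path from $x$ to $y$, and so it is at least (2). □

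The upper bound for overlapping supports (Davenport and Baraniuk 2009, Corollary 2) follows at once.

**Corollary 1.** *Let $x,y\in\Sigma_K$, $C=S_x\cap S_y$, and $\ell=|C|$. Let $a_1\le\cdots\le a_{K-\ell}$ and $b_1\ge\cdots\ge b_{K-\ell}$ be the $K-\ell$ largest magnitudes outside $C$ of $x$ and $y$, respectively. Then*

$$d_{\Sigma_K}^2(x,y)\le\sum_{i\in C}(x_i-y_i)^2+\sum_{k=1}^{K-\ell}(a_k+b_k)^2 .$$

*Proof.* Interpolate linearly on $C$, and use (4) with $K-\ell$ summands outside $C$. The resulting path is $K$-sparse. The two motions are orthogonal and have constant speeds, so their squared speeds add. □

## 3. Example

To see what the map $F$ does, take $K=2$, $x=(1,2,0,0)$, and $y=(0,0,3,-1)$. Then $a=(1,2)$ and $b=(3,1)$, so $d_{\Sigma_2}(x,y)=\sqrt{4^2+3^2}=5$. The Euclidean distance is $\sqrt{15}$, and the other matching gives a path of length $\sqrt{29}$. The geodesic (4) has the following vertices.

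| $t$ | $\gamma(t)$ | $F(\gamma(t))$ |
|---|---|---|
| $0$ | $(1,\,2,\,0,\,0)$ | $(1,\,2)$ |
| $1/4$ | $(0,\,5/4,\,0,\,0)$ | $(0,\,5/4)$ |
| $2/3$ | $(0,\,0,\,5/3,\,0)$ | $(-5/3,\,0)$ |
| $1$ | $(0,\,0,\,3,\,-1)$ | $(-3,\,-1)$ |

The path bends twice and crosses three coordinate planes, while its image is the straight segment $(1-4t,\,2-3t)$. The last column also shows why $a$ and $b$ have opposite orders in Theorem 1: sorting the negated magnitudes of $y$ puts the largest magnitude first.

## 4. Discussion and Extensions

The map (3) combines familiar ideas. Davenport and Baraniuk (2009) already compare a geodesic with the segment from $a$ to $-b$, but their straightening depends on the path and on a matching. Representing an unordered tuple by its sorted list is the basic step in Almgren's embedding of unordered tuples (see De Lellis and Spadaro 2011). Bounding a path metric from below by a Lipschitz map is a standard technique, used for instance for data-dependent metrics (Chu, Miller, and Sheehy 2020). Our contribution is the observation that sorting the signed magnitudes gives one map that serves for all sparse paths.

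Although the proof of Theorem 1 is complete, Lemma 1 gives more. For $z\in V_T$, call the $K$ vectors $z_ie_i$ with $i\in T$ the *pieces* of $z$, and list them as $z^1,\dots,z^K$. Up to order, they do not depend on $T$. By analogy with Almgren's metric on unordered tuples (De Lellis and Spadaro 2011, Definition 0.2), set

$$W(z,w)=\min_{\pi}\Big(\sum_{k=1}^K\|z^k-w^{\pi(k)}\|_1^2\Big)^{1/2},$$

where $\pi$ ranges over the permutations of $\{1,\dots,K\}$. Computing $W$ is a $K\times K$ assignment problem.

**Proposition 1.** *For all $x,y\in\Sigma_K$, we have $d_{\Sigma_K}(x,y)\ge W(x,y)$. Equality holds if $x_iy_i\ge0$ for every $i$.*

*Proof.* Composing optimal permutations and using the triangle inequalities in $\ell_1$ and $\ell_2$ shows that $W$ satisfies the triangle inequality. If $z,w\in V_T$, then pairing the pieces with the same index gives $W(z,w)\le\|z-w\|_2$. Summing over the steps in Lemma 1 gives $W(x,y)\le L(\phi)$ for every path $\phi$ in $\Sigma_K$ from $x$ to $y$.

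Now suppose that all $x_iy_i\ge0$, and let $\pi$ be optimal. Move each piece $x^k$ to $y^{\pi(k)}$ at the constant speed $\|x^k-y^{\pi(k)}\|_1$, directly if the two lie on a common axis and through the origin otherwise. The sum of these $K$ motions is a piecewise linear path in $\Sigma_K$ from $x$ to $y$.

At most two of the motions run along axis $i$: one starting at $x_ie_i\ne0$ and one ending at $y_ie_i\neq0$. If both exist and are distinct, then on this axis the first moves toward the origin and the second moves away from it. Since $x_i$ and $y_i$ have the same sign, these directions are opposite. The velocities of distinct motions therefore have nonpositive inner products, and so the speed of their sum is at most $W(x,y)$. □

In particular, Proposition 1 gives the exact distance between any two nonnegative sparse signals. It also shows that Corollary 1 can be strict. For $K=2$, $x=(3,1,0)$, and $y=(0,1,3)$, the corollary gives the bound $6$, whereas the distance is $\sqrt{32}$.

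The sign condition cannot simply be dropped. For $K=2$ and $x=-y=e_1$, we have $W(x,y)=\sqrt2$, while the distance is $2$. We do not pursue an exact formula for overlapping entries of opposite sign here.

## References

Bridson, M. R., and Haefliger, A. 1999. *Metric Spaces of Non-Positive Curvature*. Springer.

Chu, T.; Miller, G. L.; and Sheehy, D. R. 2020. Exact computation of a manifold metric, via Lipschitz embeddings and shortest paths on a graph. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 411–425.

Davenport, M. A., and Baraniuk, R. G. 2009. Sparse geodesic paths. In *Proc. AAAI Fall Symposium on Manifold Learning and Its Applications*.

De Lellis, C., and Spadaro, E. N. 2011. $Q$-valued functions revisited. *Mem. Amer. Math. Soc.* 211(991). arXiv:0803.0060.

Hardy, G. H.; Littlewood, J. E.; and Pólya, G. 1952. *Inequalities*. Cambridge University Press, 2nd edition.

Owen, M. 2011. Computing geodesic distances in tree space. *SIAM J. Discrete Math.* 25(4):1506–1529. arXiv:0903.0696.
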